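# The Price of Private Interests and Silent Changes for Untrusting Peers

Claude

*Autonomous unpublished manuscript*

## Abstract

Awerbuch, Patt-Shamir, Peleg and Tuttle showed that peers who cannot trust one another can still share the search for a good object, at a logarithmic overhead. We study when this overhead is necessary.

Suppose that each of $n$ peers can access at most $N$ objects, shares objects with at most $N$ peers, and knows only its own objects and neighbors. For $n\ge N^2$ and $2\le g\le N$, we show that the optimal worst-case cost for a group of at most $g$ peers with a common good object is $\Theta(N\log\min\{g,\log n\})$. For large groups, the true overhead is thus doubly logarithmic in $n$.

Suppose instead that everyone can access all $m$ objects, but objects may be replaced without announcement. Then the original bound of $O(m+n\log n)$ per switch of the good object is optimal, for any fixed $\gamma>0$, when $m\ge n^\gamma$ and there are at most $m^{1-\gamma}$ switches. This holds even with a round-robin schedule and only $\gamma n$ dishonest peers.

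With full access and no changes, the optimal cost is $\Theta(m+n)$. Our upper bounds assume that the billboard is an ordered log of messages and that dishonest peers cannot foresee coin flips. The lower bounds hold with or without these two assumptions.

**Keywords:** Reputation systems, peer-to-peer systems, lower bounds.

## 1 Introduction

A buyer who reads on-line reviews knows that some of them are planted, and reads them anyway. Awerbuch, Patt-Shamir, Peleg and Tuttle [4] explained why this is sensible. In their model, $n$ players look for a good object among $m$. A player pays for each bad object it probes and reports its findings on a billboard, where dishonest players may post whatever they like. A very simple rule keeps the honest players' cost low.

> **The BALANCED rule** [4]: With probability 1/2, probe a random object. Otherwise, probe the object recommended by a random player, if it has one.

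They analyzed this rule under two restrictions. When objects come and go, it costs $O(m+n\log n)$ for each switch made by an off-line solution, and they proved a lower bound of $\Omega(m)$. When each player can access at most $d$ objects and shares objects with at most $N$ players, a group $Y$ with a common good object pays $O(d+N\log|Y|)$. They asked whether the second bound can be tightened, and what could be gained by finding out who the dishonest players are.

The answers depend on what the players can see. For example, consider restaurants buying produce. A grower may keep its name while its quality changes from week to week, and nobody announces the change. A recommendation that turns out badly is then no proof of a lie.

Or suppose that each restaurant buys only from nearby growers. It knows which other restaurants it competes with, but not where else they buy. Their accounts of their own options may be as false as their reviews.

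**Contributions.** We prove lower bounds for both situations, and give algorithms that match them.

- In Section 3, objects are replaced without announcement. Fix $\gamma>0$ and let $m\ge n^\gamma$. With $K\le m^{1-\gamma}$ switches, every algorithm can be made to pay $\Omega(K(m+n\log n))$, even under a round-robin schedule with only $\gamma n$ dishonest players. The BALANCED rule attains this bound, so in this range tracking down dishonest players gains at most a constant factor. For adaptive schedules and $K\le(m+n)/\log m$, we determine the optimal cost: it is $\Theta(K(m+n\log(1+m/K)))$.

- In Section 4, access is partial, and each player knows only its own objects and neighbors, as in the algorithm of [4]. We reduce the factor $\log|Y|$ to $\log\min\{|Y|,\log n\}$. We then construct an example, for $n\ge N^2$ and $d=N$, in which no algorithm does better. So the bound of [4] is the best possible in terms of its own parameters. Yet in a system of size polynomial in $N$, the right factor for large groups is $\log\log n$.

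- In Section 5, objects are static and access is full. We reduce the bound $O(m+n\log n)$ of [4] to $2m+2n$, which is optimal up to a constant factor.

Our upper bounds use an ordered billboard and assume that the adversary cannot foresee coin flips, whereas [4] grants it foresight. The lower bound of Section 3 makes no claim about the model in which changes are announced and all honest players agree on every value.

**Related work.** The authors of [4] later studied synchronous search [5]. When an $\alpha$ fraction of the players is honest, they obtained individual cost $O(\log n/(\alpha\log\log n))$ and a lower bound of $\Omega(1/\alpha)$, which amounts to $\Omega(n)$ in total. They also treated groups of players with individual tastes [6]. We know of no earlier lower bound for these search problems that is superlinear in $n$ or $N$, or that grows with the product $Kn$.

Awerbuch and Kleinberg [3] let costs change and compete with the best fixed object. Awerbuch and Hayes [2] study dynamic regret when the honest players share each day's valuations. Christiano [8] learns whom to trust in a model where interactions are accepted or declined, with no search. Restrictions on who may talk to whom are studied in [11, 14]. In our setting communication is global and only access is restricted.

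We borrow several tools. Dishonest players who run the honest algorithm on false inputs are a standard device, and hiding the best option by corrupting its samples is familiar from bandits [12]. Section 3.1 adapts the epidemic analysis of [4] and combines it with specialists [9] and weight sharing [10]. The betting rule of Section 4.1 is also a specialist update. Reputations that are staked on recommendations, or updated multiplicatively, appear in [13, 15]. Section 5 uses the diagonal case of the barrier argument of Batson, Spielman and Srivastava [7], a relative of the potential in [1].

## 2 Model

We start from the model of [4], with $n\ge3$ players and $m\ge2$ objects. Time is divided into slots, and the *schedule* gives each slot to at most one player. In one atomic step, that player reads the billboard, probes an object, and posts. A probe of a bad object *fails*. The *cost* of an execution is the number of failed probes by honest players.

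Honest players follow the algorithm. The others may post anything under their own names, including reports of probes they did not or could not make. The set $H$ of honest players and the values of the objects are fixed in advance. The schedule is *oblivious* if it too is fixed in advance, as in [4], and *adaptive* if each slot may be assigned as a function of the past. An *environment* consists of all these choices and a strategy for the dishonest players.

We depart from [4] in two ways, both in the algorithm's favor:

1. The billboard is an append-only log of arbitrary messages, whose order is visible.
2. Dishonest players see the whole past, but not future coin flips.

Our upper bounds hold for adaptive schedules and any number of dishonest players. Our lower bounds hold even if the players share coins. In them, dishonest players do nothing but run the algorithm on false inputs and outcomes.

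All our upper bounds count probes in the same way.

**Lemma 2.1** *Suppose that some honest probes are marked before their coins are flipped. Suppose that, given the past, each marked probe is a* hit *with probability at least $p>0$, where $p$ may depend on the past. Call $1/p$ the* price *of the probe. Then the expected number of marked probes is at most the expected total price of the hits.*

**Proof:** Given the past, a marked probe contributes at least $p\cdot(1/p)=1$ in expectation to the total price of the hits. Sum over all slots. ∎

## 3 The dynamic object model with silent changes

In this section there are $m$ *names*, each carrying one object at a time. The object under a name may be replaced between any two slots, and the players are not told. An environment is *$K$-switching* if time can be cut into at most $K$ intervals, called *epochs*, each with a good object that is present throughout it. We fix one such object for each epoch and call its name the *epoch's name*. In the terms of [4], some probe sequence has cost 0 and at most $K$ switches.

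### 3.1 Algorithm

Call a probe chosen by the BALANCED rule a *draw*. If the sampled player recommends nothing, the draw probes a random name. A player whose draw succeeds *holds* the name: it recommends it and keeps probing it until a probe fails. In algorithm DYNALG of [4], a player draws whenever it holds nothing. We first check that this algorithm does not need announcements.

**Lemma 3.1** *Fix an epoch with name $o$ and an integer $h\ge1$. Count the honest draws in the epoch that are preceded in the epoch by fewer than $h$ honest draws of $o$. Their expected number is at most $2m+2n\ln(1+m(h-1)/n)$.*

**Proof:** After $k$ honest draws of $o$, there are $k$ honest players who hold $o$ until the epoch ends. A further draw hits $o$ with probability at least $\frac12(\frac1m+\frac kn)$. By Lemma 2.1, the expectation is at most

$$\sum_{k=0}^{h-1}\frac{2}{1/m+k/n}\;\le\;2m+2\int_0^{h-1}\frac{dx}{1/m+x/n},$$

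which is the stated bound. ∎

Taking $h=n$ counts all honest draws of an epoch. Each failure of DYNALG is a draw or ends a hold, and at most $n$ holds are inherited from earlier epochs. So DYNALG has expected cost at most

$$K\bigl(2m+n+2n\ln(1+m)\bigr)=O\bigl(K(m+n\log n)\bigr).\qquad(1)$$

The next algorithm tries to learn who is honest. It is given $K$ and uses exponential computation. Its purpose is to show that our lower bound is tight.

Let $D=\min\{K,m\}$ and $\delta=1/(8D)$. If $K\ge m$, the *shortlist* $\Lambda$ contains all names. Otherwise it contains the names that at least $n/K$ players currently claim to hold, counting one claim per player. In both cases $|\Lambda|\le D$.

For every set $S$ of players and every name $o$ there is a weight $w(S,o)$, initially 1. A *poll* by player $j$ probes the name $o\in\Lambda$ that maximizes $V_j(o)=\sum_{S\ni j}w(S,o)$, with ties broken in a fixed order. If $\Lambda$ is empty, it probes any name. Whenever $j$ reports a failed poll, two updates are made for every $S\ni j$:

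1. If $\Lambda\neq\emptyset$, let $o$ be the maximizing name. Set $w(S,o)=0$, and multiply $w(S,o')$ by $1+1/D$ for every other $o'\in\Lambda$.
2. Replace each $w(S,o)$ by $(1-\delta)w(S,o)+\frac\delta m\sum_{o'}w(S,o')$.

Everyone can compute the weights from the billboard.

> **Algorithm** POLL: If $K\ge m$, always poll. Otherwise, poll until a poll fails, and then make one draw. When the draw fails, or the hold it starts ends, return to polling.

**Theorem 3.2** *In every $K$-switching environment, the expected cost of* POLL *is*

$$O\bigl(Km+Kn\log(1+m/K)+K\min\{K,m\}\log m\bigr).$$

**Proof:** The first update removes weight $V_j(o)$ and adds at most $(D-1)V_j(o)/D$. The second preserves weight. So the total weight never exceeds $m2^n$.

Let $B_1$ count the failed honest polls made while the epoch's name is outside $\Lambda$, and let $B_2$ count the other failed honest polls. Follow the weight $w(H,o)$, where $o$ is the name of the current epoch. Dishonest reports never affect it, and honest reports never set it to zero. Each poll counted in $B_2$ multiplies it by $1+1/D$ in the first update. The second update keeps at least a $1-\delta$ fraction of it and passes at least a $\delta/m$ fraction to every other name, in particular to the name in force at the next failed honest poll. Hence

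$$(1+1/D)^{B_2}\,(1-\delta)^{B_1+B_2}\,(\delta/m)^K\le m2^n.$$

Since $\ln(1+1/D)\ge1/(2D)$ and $-\ln(1-\delta)\le1/(4D)$, we get

$$B_2\le B_1+4D\bigl(n+(K+1)\ln(8Dm)\bigr).$$

If $K\ge m$, then $B_1=0$. Otherwise, after $h=\lceil n/K\rceil$ honest draws of the epoch's name, that name stays in $\Lambda$ for the rest of the epoch. Each failed poll is followed by a draw at the same player's next step. So all but $n$ of the epoch's polls counted in $B_1$ are matched with distinct draws counted in Lemma 3.1, and

$$\mathbf E[B_1]\le K\bigl(n+2m+2n\ln(1+m/K)\bigr).$$

An honest player fails at most once outside polls for each failed poll, so the cost is at most $2(B_1+B_2)$. The theorem follows because $D\ln2\le K\ln(1+m/K)$. ∎

### 3.2 Lower Bound

We hide the good object among decoys that work for most players and then go bad, a few at a time. The dishonest players report failures on the good object at exactly the rate at which the decoys fail. Few players ever probe it, so the billboard reveals almost nothing about who is honest. The same dishonest players can therefore repeat the attack in the next epoch.

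**Theorem 3.3** *Let $0<f\le n$ and $m\ge64K$, and put*

$$L=\left\lfloor\log_{16}\frac m{4K}\right\rfloor,\qquad t=\left\lceil\frac{\log_4n}{L}\right\rceil.$$

*For every randomized algorithm there is a $K$-switching environment, with a round-robin schedule and at most $f$ dishonest players, in which the expected cost is at least $KfL/(36t)$. With an adaptive schedule instead, the expected cost can be made at least $KfL/36$.*

**Proof:** We choose the environment at random.

*The environment.* There are $K$ epochs of $L$ rounds each. In each round the players take one step apiece, in a fixed order. Write $(e,r,j)$ for the step of player $j$ in round $r$ of epoch $e$.

For each epoch independently, choose sets of names $A_1\supset\dots\supset A_L$. The set $A_1$ is fixed and has size $4K\cdot16^L\le m$, and $A_{r+1}$ is a uniformly random quarter of $A_r$. The epoch's name $o_e$ is uniform in $A_L$. Since $|A_L|=16K\cdot4^L$,

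$$\sum_{r=1}^L\frac1{|A_r|}\le\theta,\qquad\text{where }\theta=\frac1{12K\cdot4^L}.$$

Let $\varepsilon=f/(12tn)$. Choose independent bits $x(e,j,o)$ and $b(j,i)$, for $i\ge1$, each equal to 0 with probability $\varepsilon$. At step $(e,r,j)$, name $o$ is good exactly when

$$o=o_e,\qquad\text{or}\qquad o\in A_r\ \text{ and }\ x(e,j,o)=1.$$

Player $j$ is honest exactly when $b(j,1)=\dots=b(j,t)=1$.

*An ideal run.* Say that $j$ *touches* epoch $e$ if it probes $o_e$ during that epoch. In the ideal run, all players follow the algorithm and receive the true outcomes, with one exception. In the $i$th epoch that $j$ touches, its probes of $o_e$ succeed exactly when $b(j,i)=1$.

In the real execution, dishonest players follow the algorithm with outcomes given by this same rule, and honest players receive the true outcomes. The two runs coincide until some player touches more than $t$ epochs. We call this an *overflow*. All probabilities below refer to the ideal run.

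Fix an epoch $e$. Condition on the coins, and on the sets, names and outcomes of earlier epochs. We claim that, given $A_1,\dots,A_r$, the run through round $r$ is independent of $A_{r+1},\dots,A_L$ and $o_e$.

To see this, condition on the latter as well. Every probe in these rounds is of one of three kinds:

- The name is outside the current set, and the probe fails.
- The name is in the current set, and the same player probed it earlier in the epoch. The earlier outcome is repeated.
- The outcome is a bit that has not been read before. The probe fails with probability $\varepsilon$, whether this is an $x$-bit or a $b$-bit.

The kind is determined by the run so far and by $A_1,\dots,A_r$. So the distribution of the run does not depend on the later sets or on $o_e$, which proves the claim.

It follows that a name probed in round $r$ lies in $A_{r'}$, for $r'>r$, with probability at most $4^{r-r'}$. It equals $o_e$ with probability at most $1/|A_r|$. In particular, whatever happened in earlier epochs, a given player touches epoch $e$ with probability at most $\theta$.

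*The cost.* Fix a step $(e,r,j)$ and consider five events.

1. A name that $j$ probed earlier in this epoch lies in $A_r$. This has probability at most $\sum_{i\ge1}4^{-i}=1/3$.
2. Player $j$ touches some epoch, at this step or before. This has probability at most $K\theta\le1/12$.
3. An overflow occurs before this step. A union bound over players and sets of $t+1$ epochs gives probability at most $n(K\theta)^{t+1}\le n4^{-Lt}/12\le1/12$.
4. Player $j$ is dishonest. This has probability at most $t\varepsilon\le1/12$.
5. More than $f$ players are dishonest. By Markov's inequality, this has probability at most $nt\varepsilon/f=1/12$.

With probability at least $1/3$, none of the five occurs. These events, and the name $o$ probed at this step, are determined by the coins, the sets, the epochs' names, the $b$-bits, and the $x$-bits read so far.

Suppose that none occurs. Then $j$ is honest, it probes $o$ in the real execution too, and $o\ne o_e$. Either $o\notin A_r$ and the probe fails, or $x(e,j,o)$ is still unread and the probe fails with probability $\varepsilon$. Summing over the $nKL$ steps,

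$$\mathbf E\bigl[\text{cost}\cdot\mathbf 1\{\text{at most $f$ players are dishonest}\}\bigr]\ge\frac{nKL\varepsilon}{3}=\frac{KfL}{36t}.$$

So some fixed environment with at most $f$ dishonest players has at least this expected cost.

*Adaptive schedules.* Use the same construction with $t=1$. Once a player has touched an epoch, leave its slots empty in all later epochs. The schedule of each epoch is determined by the earlier epochs, so the independence claim still holds. No overflow can occur, and outside event 2 the step $(e,r,j)$ takes place. The same calculation gives $KfL/36$. ∎

**Corollary 3.4** *Fix $0<\gamma<1$ and allow up to $\gamma n$ dishonest players. With constants depending only on $\gamma$, the optimal worst-case expected cost over $K$-switching environments is:*

*(a) $\Theta(K(m+n\log n))$, if $m\ge n^\gamma$, $K\le m^{1-\gamma}$ and $n$ is large enough. This holds for round-robin, oblivious and adaptive schedules alike, and* DYNALG *attains it.*

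*(b) $\Theta(K(m+n\log(1+m/K)))$ for adaptive schedules, if $m\ge64$ and $K\le(m+n)/\log m$.*

**Proof:** As in [4], the term $Km$ is needed even when everyone is honest. Let each epoch last $m$ steps and have a single, uniformly random good name. Its expected cost is at least $(m-1)/2$.

In (a) we have $m/K\ge n^{\gamma^2}$, so $L=\Omega(\log n)$ and $t=O(1)$. Apply Theorem 3.3 and Eq. (1).

In (b), if $K\le m/64$ then $L=\Omega(\log(1+m/K))$. Otherwise, apply Theorem 3.3 with only $\lfloor m/64\rfloor$ epochs. This gives $\Omega(nm)$, and $nm\ge Kn\ln(1+m/K)$. For the upper bound, the last term of Theorem 3.2 is at most $D(m+n)$, which the first two terms absorb. ∎

The proof of Theorem 3.3 is unchanged if $A_r$ is announced at the start of round $r$. We may then view the names outside $A_r$ as objects that have departed, and $x(e,j,o)$ as the fixed taste of player $j$. So the theorem also holds when all arrivals and departures are announced, if the honest players are only guaranteed to agree on one good object per epoch.

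## 4 The partial access model

In this section objects are static, and a bipartite graph specifies which objects each player may probe.

**Notation.** We follow [4]. Player $j$ can access the objects $\mathrm{obj}(j)$. Its neighbors $\mathbf N(j)$ are the players who share an object with it, including $j$ itself. For a set $Y$ of honest players, $\deg^*(Y)$ and $\mathbf N^*(Y)$ are the maxima of $|\mathrm{obj}(j)|$ and $|\mathbf N(j)|$ over $j\in Y$. The set $X(Y)$ consists of the good objects accessible to all of $Y$. The *work* of $Y$ is the number of failed probes by its members.

Player $j$ initially knows $n$, $m$, $\mathrm{obj}(j)$ and $\mathbf N(j)$, and nothing else about the graph.

### 4.1 Algorithm

We add a third choice to the BALANCED rule. Players who have found an object bet that their neighbors will settle on the same one, and players who are still searching follow the money.

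When a player $q$ first finds a good object, it posts a *vote* consisting of that object and the set $\mathbf N(q)$. From then on it probes only that object. Only the first vote of each player counts. Let $M(q)$ be the set that $q$ actually posts, which may be false.

Let $\kappa=\lceil\ln n\rceil$. Every player $q$ has a *wealth* $W(q)$, initially 1. Once $q$ has voted, it *backs* every player in $M(q)$ who has not. Its *stake* on each of them is the fraction

$$\eta_q=\frac{\kappa}{\kappa+|M(q)|}$$

of its current wealth.

When a player $j$ votes, each of its backers pays its stake into a pot. The pot is divided, in proportion to stakes, among the backers who voted for the same object as $j$. If there are none, it is discarded. Wealth stays positive, its total never exceeds $n$, and everyone can compute it from the billboard.

> **Algorithm** MARKET: A searching player $j$ probes one of the following, each with probability 1/3: a uniformly random object of $\mathrm{obj}(j)$; the vote of a uniformly random member of $\mathbf N(j)$; the vote of a backer of $j$, chosen in proportion to stakes. If the choice yields no object of $\mathrm{obj}(j)$, it falls back on the first.

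**Theorem 4.1** *Under* MARKET, *every set $Y$ of honest players with $X(Y)\ne\emptyset$ has expected work at most*

$$3\left(\frac{\deg^*(Y)}{|X(Y)|}+\mathbf N^*(Y)\Bigl(4+\ln\min\{|Y|,\lceil\ln n\rceil\}\Bigr)\right).$$

**Proof:** Write $N=\mathbf N^*(Y)$. We apply Lemma 2.1, marking every probe by a searching member of $Y$.

At first, a hit is a probe of any object of $X(Y)$, and its price is $3\deg^*(Y)/|X(Y)|$. Suppose the first hit is made by player $q$ on object $o$. From then on, a hit is a probe of $o$.

Consider a probe by $j\in Y$ after $k\ge1$ hits. The $k$ players who made them are neighbors of $j$, and $q$ backs $j$. Let $\pi>0$ be the fraction of the stakes on $j$ placed by voters for $o$. The probe hits with probability at least $\frac13\max\{k/N,\pi\}$, so we give it the price $3\min\{N/k,1/\pi\}$. The hits with $1\le k<\kappa$ have total price at most $3N(1+\ln\min\{|Y|,\kappa\})$.

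A hit with $k\ge\kappa$ has price at most $3c$, where $c=\min\{N/\kappa,1/\pi\}$. To bound the sum of these $c$, we follow the wealth of $q$. Let $a=|\mathbf N(q)|\le N$. Player $q$ takes part in at most $a$ pots, and each multiplies its wealth by at least $1-\eta_q=(1+\kappa/a)^{-1}$. At a hit, the factor is

$$1-\eta_q+\frac{\eta_q}\pi=(1-\eta_q)\Bigl(1+\frac\kappa{a\pi}\Bigr)\ge(1-\eta_q)\Bigl(1+\frac{\kappa c}N\Bigr)\ge(1-\eta_q)\,2^{\kappa c/N},$$

because $\kappa c/N\le1$. Since $(1+\kappa/a)^{-a}\ge e^{-\kappa}$, we get

$$n\ge W(q)\ge e^{-\kappa}\,2^{(\kappa/N)\sum c}.$$

Hence $\sum c\le2N/\ln2<3N$. Adding the three contributions proves the theorem. ∎

The theorem says that the BALANCED rule is needed only for the first $\ln n$ votes. All later votes together cost $O(N)$, since otherwise the first finder would win more money than exists.

### 4.2 An example in which the early votes are expensive

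We now show that the cost of the early votes cannot be avoided. In our example, the $k$th honest player faces about $N/k$ objects, each with $k-1$ votes and an equally convincing history.

**Theorem 4.2** *Let $y\ge2$, $N\ge2y(y+1)$, and $n,m\ge Ny^y$. For every randomized algorithm there are an access graph, an environment with an oblivious schedule, and a set $Y$ of $y$ honest players such that $X(Y)\neq\emptyset$, $\deg^*(Y)\le N$, $\mathbf N^*(Y)\le N$, and the expected work of $Y$ is at least $\frac N{16}\ln y$.*

**Proof:** Let $w_k=\lfloor N/(2y(k+1))\rfloor\ge1$ for $0\le k\le y$, and let $D_k=y\,w_{k-1}$ for $1\le k\le y$. Then

$$\frac N{4k}\le D_k\le\frac N{2k},\qquad w_k\le\frac{D_k}2.$$

*Towns.* Take a complete $y$-ary tree with its leaves at level 1 and its root at level $y$. Call its nodes *towns*. A town $T$ at level $k$ has $w_k$ players, a private bad object $z_T$, and $D_k$ objects called its *candidates*.

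Each leaf has its own $D_1$ candidates. In every town, a uniformly random injection gives each player a different candidate as its *favorite*. The candidates of a town at level $k>1$ are the favorites of the $y\,w_{k-1}=D_k$ players of its children. We regard the injection of such a town as a map into those players, and choose all injections independently.

There are at most $y^y$ towns, each contributing at most $N$ players and $N$ objects. Any remaining players and objects are isolated and play no part.

*Claimed inputs.* For a player $j$ of a town $T$ at level $k$, let $\mathrm{obj}'(j)$ consist of $z_T$ and the candidates of $T$. Let $\mathbf N'(j)$ consist of

- all players of $T$ and of its ancestors, and
- those players below $T$ whose favorite is a candidate of $T$.

A candidate of $T$ is the favorite of exactly one player at each lower level. Therefore

$$|\mathbf N'(j)|\le y\,w_1+(k-1)D_k\le N,\qquad|\mathrm{obj}'(j)|=D_k+1\le N.$$

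Both sets depend only on the injections below level $k$.

*The run.* Schedule the towns in a fixed order of increasing level, and the players of each town one after another. A player at level $k$ gets $D_k$ consecutive steps. Each player $j$ runs the algorithm on the inputs $\mathrm{obj}'(j)$ and $\mathbf N'(j)$, as though its favorite were the only good object.

*The true graph.* Let $j_y$ be the first player of the root. For $k=y,\dots,2$, let $j_{k-1}$ be the image of $j_k$ under its town's injection. Write $T_k$ for the town of $j_k$. The players $Y=\{j_1,\dots,j_y\}$ have a common favorite $o$. Make them the honest players, and make $o$ the only good object.

Join each $j_k$ to $\mathrm{obj}'(j_k)$. Join every other player $i$ of the tree to its favorite, and to $z_{T_k}$ for every $k$ with $i\in\mathbf N'(j_k)$.

We check that $\mathbf N(j_k)=\mathbf N'(j_k)$. Both sets contain $Y$. A dishonest member of $\mathbf N'(j_k)$ shares $z_{T_k}$ with $j_k$. Conversely, suppose a dishonest player $i$ shares an object with $j_k$. If that object is $z_{T_k}$, then $i\in\mathbf N'(j_k)$ by construction. Otherwise the favorite of $i$ is a candidate of $T_k$. An object can be a candidate only along the path from its leaf to the root, so $i$ lives in $T_k$, above it, or below it. In each case $i\in\mathbf N'(j_k)$.

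The honest players thus receive their true inputs and outcomes, and the run is a legal execution on this graph.

*The work.* Fix $k$. Condition on the coins and on the injections above level $k$, which determine $j_k$ and $T_k$. Condition also on the injections of all towns other than $T_k$, and on the favorites of the players who precede $j_k$ in $T_k$. This fixes the inputs of $j_k$ and the billboard at the start of its turn. It therefore fixes the sequence of objects that $j_k$ probes for as long as it keeps failing.

The favorite of $j_k$ is still uniform over $u$ candidates, where $D_k\ge u\ge D_k-w_k+1$. In its $D_k$ steps, $j_k$ therefore fails an expected number of times that is at least

$$\frac{u-1}2\ge\frac{D_k}4\ge\frac N{16k}.$$

Summing over $k$ gives at least $\frac N{16}\ln y$. Some fixed choice of the injections attains this average. ∎

**Corollary 4.3** *Let $N\ge12$, $2\le g\le N$ and $m\ge n\ge N^2$. Consider honest sets $Y$ with $|Y|\le g$, $X(Y)\ne\emptyset$, $\deg^*(Y)\le N$ and $\mathbf N^*(Y)\le N$. Their optimal worst-case expected work is $\Theta(N\log\min\{g,\log n\})$.*

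**Proof:** The upper bound is Theorem 4.1. For the lower bound, let $y$ be the largest integer with $y\le g$, $2y(y+1)\le N$ and $y^y\le\sqrt n$. Then $y\ge2$ and $Ny^y\le n$, so Theorem 4.2 applies. Moreover, $y=\Omega(\min\{g,\sqrt N,\log n/\log\log n\})$. Since $g\le N$, this gives $\log y=\Omega(\log\min\{g,\log n\})$. ∎

The work of a group thus depends on the size of the whole system, even when its neighborhoods keep the same size. Each false history needs false histories to support it, and distant players supply them.

## 5 A scenario without restrictions

We end by showing that with static objects and full access, no logarithmic factor is needed. As before, a player votes for the first good object it finds and stays with it, and only its first vote counts.

Every object has a *slack* $s(o)$, initially $2m$. Define

$$s^+(o)=s(o)+2,\qquad\Delta=\sum_o\Bigl(\frac1{s(o)}-\frac1{s^+(o)}\Bigr),\qquad p(o)=\frac1{s^+(o)}+\frac1{\Delta\,s^+(o)^2}.$$

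> **Algorithm** BARRIER: A searching player probes each object $o$ with probability at least $p(o)$. When any player votes for $o$, the slack of $o$ becomes $s^+(o)-1/p(o)$, and every other slack increases by 2.

**Theorem 5.1** *Suppose that objects are static, access is full, and some object is good. Then* BARRIER *is well defined and has expected cost at most $2m+2n$.*

**Proof:** We show by induction that the slacks are positive and $\sum_o1/s(o)=1/2$. Given this, $\Delta\ge2\sum_o1/s^+(o)^2$ implies $\sum_op(o)\le\frac12+\frac12$, so the required probabilities exist.

Consider a vote for $o$, and write $a=s^+(o)$ and $p=p(o)$. Raising all slacks by 2 lowers the sum of their reciprocals by $\Delta$. Since $p>1/a$, the new slack $a-1/p$ is positive. Lowering the slack of $o$ to this value raises the sum by

$$\frac1{a-1/p}-\frac1a=\frac1{a(ap-1)}=\Delta.$$

This completes the induction.

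Now fix a good object $o$. Mark every probe by a searching honest player, and call it a hit if it probes $o$. The price $1/p(o)$ of each hit is subtracted from the slack of $o$. That slack starts at $2m$, gains at most $2n$ in all, and stays positive. Lemma 2.1 gives the bound. ∎

This matches the known lower bounds $\Omega(m)$ and $\Omega(n)$ [4, 5] up to a constant factor.

## 6 Conclusions

Given an ordered billboard and an adversary without foresight, the logarithmic overhead of the BALANCED rule comes from restrictions on access. It can be removed when objects are static and available to all. It becomes $\log\min\{|Y|,\log n\}$ when access is partial and known only locally. When objects change silently, it must be paid again at every switch, throughout the range of Corollary 3.4(a).

Three questions remain. Our example in Section 4.2 relies on players lying about their access, and we do not know whether $O(\deg^*+\mathbf N^*)$ work is possible when the graph is public. We have not determined the optimal cost under oblivious schedules outside the range of Corollary 3.4(a). Finally, we do not know whether our three algorithms can be made to withstand the foresight allowed in [4].

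## References

[1] J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. In *Proc. COLT*, 2009.

[2] B. Awerbuch and T. P. Hayes. Online collaborative filtering with nearly optimal dynamic regret. In *Proc. SPAA*, 2007.

[3] B. Awerbuch and R. Kleinberg. Competitive collaborative learning. In *Proc. COLT*, 2005.

[4] B. Awerbuch, B. Patt-Shamir, D. Peleg, and M. Tuttle. Collaboration of untrusting peers with changing interests. In *Proc. ACM Conf. on Electronic Commerce (EC)*, 2004.

[5] B. Awerbuch, B. Patt-Shamir, D. Peleg, and M. Tuttle. Adaptive collaboration in peer-to-peer systems. In *Proc. ICDCS*, 2005.

[6] B. Awerbuch, B. Patt-Shamir, D. Peleg, and M. Tuttle. Improved recommendation systems. In *Proc. SODA*, 2005.

[7] J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. In *Proc. STOC*, 2009.

[8] P. Christiano. Provably manipulation-resistant reputation systems. In *Proc. COLT*, 2016. arXiv:1411.1127.

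[9] Y. Freund, R. E. Schapire, Y. Singer, and M. K. Warmuth. Using and combining predictors that specialize. In *Proc. STOC*, 1997.

[10] M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning*, 32(2):151–178, 1998.

[11] H. Link, J. Saia, T. Lane, and R. A. LaViolette. The impact of social networks on multi-agent recommender systems. arXiv:cs/0511011, 2005.

[12] T. Lykouris, V. Mirrokni, and R. Paes Leme. Stochastic bandits robust to adversarial corruptions. In *Proc. STOC*, 2018.

[13] P. Resnick and R. Sami. The influence limiter: provably manipulation-resistant recommender systems. In *Proc. RecSys*, 2007.

[14] D. Vial, S. Shakkottai, and R. Srikant. Robust multi-agent bandits over undirected graphs. arXiv:2203.00076, 2022.

[15] H. Yu, C. Shi, M. Kaminsky, P. B. Gibbons, and F. Xiao. DSybil: optimal sybil-resistance for recommendation systems. In *Proc. IEEE Symp. on Security and Privacy*, 2009.
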